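# An elementary proof of consistency and asymptotic normality for the multivariate CFG estimator with known margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Wells and Peng [J. Multivariate Anal. 99 (2008) 577–588] extended the Capéraà–Fougères–Genest (CFG) estimator of the Pickands dependence function to every dimension $p\ge 2$. For iid observations from an extreme value distribution with known margins, their main theorem states that the estimator is uniformly consistent and pointwise asymptotically normal. Their proof uses strong approximation, and a later proof by Gudendorf and Segers uses the Donsker theorem for Vapnik–Červonenkis classes. We give a short proof whose only limit theorems are the strong law of large numbers and the central limit theorem for iid real random variables. Each factor of the estimator extends from the simplex to a monotone function on the unit cube, so uniform convergence reduces to convergence on a finite grid. We also obtain the original Gaussian integral and variance formula. The dependence function need not be differentiable.

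*AMS subject classification:* 62G32; 62G20; 62H20

*Keywords:* CFG estimator; Copulas; Dependence function; Monotonicity; Multivariate extreme value distribution

## 1. Introduction

Let $(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be an iid sample from a $p$-variate extreme value distribution, $p\ge2$, with copula $C$ and known continuous margins $F_1,\dots,F_p$. The variables $Y_{ij}=-\log F_j(X_{ij})$ are standard exponential, and for $x\in[0,\infty)^p$,

$$
P(Y_{i1}\ge x_1,\dots,Y_{ip}\ge x_p)=C(e^{-x_1},\dots,e^{-x_p})=e^{-\ell(x)}. \tag{1.1}
$$

The extreme value property means that $\ell(tx)=t\ell(x)$ for $t\ge0$. Since $C$ is a copula, $\ell$ is continuous and $\ell(x)\ge\max_l x_l$. The Pickands dependence function $A$ is the restriction of $\ell$ to the simplex

$$
S=\{s\in[0,1]^p: s_1+\dots+s_p=1\}.
$$

For $p=2$, nonparametric estimators of $A$ were studied by Pickands [9], Deheuvels [2], Capéraà et al. [1] and Hall and Tajvidi [6]. Zhang et al. [13] extended the estimator of [1], known as the CFG estimator, to general $p$. Their Theorem 1 gives uniform consistency and pointwise asymptotic normality when $A$ has bounded first partial derivatives. Its proof combines a differential equation for $A$, a strong approximation of the multivariate empirical process, and a weighted empirical process bound near the endpoints of an integral. The case of unknown margins, which we do not consider, is treated in [3,5].

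The simplest earlier proof that we know is that of Gudendorf and Segers [4], which builds on the bivariate work of Segers [11]. They evaluate the integrals that define the estimator and find that its logarithm is a sample mean. They then show that the summands come from a pointwise separable Vapnik–Červonenkis class with a square-integrable envelope, and apply the Donsker theorem for such classes [12, Section 2.6]. For continuous weight functions, this gives almost sure uniform consistency and a functional central limit theorem, with no smoothness condition on $A$. The limiting variance appears there in a different form from that of [13].

In this paper we prove the theorem of [13] without empirical process theory. We start from the closed form of [4,11], which we derive again. Our contribution is to notice that, in this form, each factor of the estimator is nondecreasing in every coordinate once its argument is allowed to leave $S$. This cannot be seen on $S$ itself, where no two distinct points are comparable. Pólya's classical argument for distribution functions [10] then reduces uniform consistency to the strong law at finitely many points, and the boundary of $S$ needs no separate treatment. Thus the Vapnik–Červonenkis property, the envelope and the Donsker theorem all drop out. Nor do we replace them by a uniform law of large numbers such as that of Jennrich [8], which would again require an envelope. Asymptotic normality follows from the ordinary central limit theorem, and a fourth-moment bound identifies the limit with the Gaussian integral of [13].

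Section 2 recalls the estimator and states the theorem. The Appendix contains the complete proof.

## 2. The estimator and the main result

Write $\wedge$ for minimum and $\vee$ for maximum, and let $y/0=\infty$ for $y>0$. We work on the event, of probability one, that all $Y_{ij}$ lie in $(0,\infty)$. For $s\in S$ with $s_j<1$, the auxiliary variables of [13] are

$$
Z_{ij}=\frac{\bigwedge_{l\ne j}Y_{il}/s_l}{Y_{ij}/(1-s_j)+\bigwedge_{l\ne j}Y_{il}/s_l}\in(0,1). \tag{2.1}
$$

If $s_j=1$, put $Z_{ij}=1/2$. This choice has no effect, because the corresponding integrals below then have an empty range. With $\hat H_j(z)=n^{-1}\sum_{i=1}^n I(Z_{ij}\le z)$, define

$$
\hat A_j(s)=\exp\left\{\int_0^{1-s_j}\frac{\hat H_j(z)-z}{z(1-z)}\,dz\right\},
\qquad
\hat A(s)=\prod_{j=1}^p\hat A_j(s)^{\lambda_j(s)}, \tag{2.2}
$$

where the weight functions satisfy

$$
\lambda_j(s)\ge0,\qquad \sum_{j=1}^p\lambda_j(s)=1,\qquad s\in S. \tag{2.3}
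$$

For $x$ in the whole cube $[0,1]^p$, set

$$
R_{ij}(x)=Y_{ij}\bigvee_{l=1}^p\frac{x_l}{Y_{il}}.
$$

We use two facts from [4], both proved in the Appendix. First, for $s\in S$,

$$
\int_0^{1-s_j}\frac{I(Z_{ij}\le z)-z}{z(1-z)}\,dz=\log R_{ij}(s). \tag{2.4}
$$

Second, for $x\ne0$,

$$
E\log R_{ij}(x)=\log\ell(x),\qquad E\{\log R_{ij}(x)\}^4<\infty. \tag{2.5}
$$

By (2.4), $\hat A_j$ is the restriction to $S$ of

$$
\hat\ell_j(x)=\left\{\prod_{i=1}^nR_{ij}(x)\right\}^{1/n},\qquad x\in[0,1]^p, \tag{2.6}
$$

and this function is nondecreasing in each coordinate of $x$. It is also continuous, so our definition of $\hat A_j$ on the boundary of $S$ agrees with the definition by limits in [13].

To describe the limit law, fix $s\in S$. Let $H$ be the distribution function of $(Z_{11},\dots,Z_{1p})$, and put

$$
H_j(z)=P(Z_{1j}\le z),\qquad H_{jk}(z_1,z_2)=P(Z_{1j}\le z_1,\ Z_{1k}\le z_2).
$$

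Let $B$ be a centered Gaussian process on $[0,1]^p$ with covariance $H(u\wedge v)-H(u)H(v)$. Write $B_j(z)$ for its value at the point whose $j$th coordinate is $z$ and whose other coordinates are $1$. Each $B_j$ has the law of a Brownian bridge composed with $H_j$, and we take a right-continuous version.

**Theorem 1.** *Consider an iid sample from a $p$-variate extreme value distribution with known continuous margins, and any nonrandom weight functions satisfying (2.3). Then, as $n\to\infty$,*

$$
\sup_{s\in S}|\hat A(s)-A(s)|\to0\quad\text{almost surely}, \tag{2.7}
$$

*and, for every fixed $s\in S$,*

$$
\sqrt n\{\log\hat A(s)-\log A(s)\}\xrightarrow{d}
\sum_{j=1}^p\lambda_j(s)\int_0^{1-s_j}\frac{B_j(z)}{z(1-z)}\,dz\ \sim\ N(0,\sigma^2), \tag{2.8}
$$

*where*

$$
\sigma^2=\sum_{j=1}^p\sum_{k=1}^p\lambda_j(s)\lambda_k(s)
\int_0^{1-s_j}\!\!\int_0^{1-s_k}
\frac{H_{jk}(z_1,z_2)-H_j(z_1)H_k(z_2)}{z_1z_2(1-z_1)(1-z_2)}\,dz_2\,dz_1. \tag{2.9}
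$$

*The integrals converge absolutely, those in (2.8) almost surely. If $\sigma^2=0$, the limit is the point mass at zero.*

**Remark 1.** Theorem 1 contains all the assertions of [13, Theorem 1]. The almost sure convergence and the absence of a derivative condition were already obtained in [4]. The functional central limit theorem of [4] goes beyond the theorem of [13], and we do not reprove it.

**Remark 2.** The weights may be estimated. The bound (A.2) below holds simultaneously for all weights satisfying (2.3), so (2.7) is unaffected. If estimated weights $\hat\lambda_j$ satisfy (2.3) and $\hat\lambda_j(s)\to\lambda_j(s)$ in probability, then (2.8) also remains true. Indeed, its left side changes by

$$
\sum_{j=1}^p\{\hat\lambda_j(s)-\lambda_j(s)\}\,\sqrt n\{\log\hat A_j(s)-\log A(s)\},
$$

which is $o_p(1)$ by (2.8) applied to each $\hat A_j$.

## Appendix A.

**Proofs of (2.4) and (2.5).** Both sides of (2.4) vanish if $s_j=1$. Suppose $s_j<1$, and let $s^{(j)}\neq0$ be the vector $s$ with its $j$th coordinate replaced by zero. By (2.1),

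$$
(1-s_j)\frac{1-Z_{ij}}{Z_{ij}}=R_{ij}(s^{(j)}). \tag{A.1}
$$

The function

$$
g(z)=\log\max\left\{1-z,\ z\,\frac{1-Z_{ij}}{Z_{ij}}\right\}
$$

is continuous on $[0,1]$, with $g(0)=0$. Its derivative is $-1/(1-z)$ for $z<Z_{ij}$ and $1/z$ for $z>Z_{ij}$, which is the integrand in (2.4). The integral therefore equals

$$
g(1-s_j)=\log\{s_j\vee R_{ij}(s^{(j)})\}=\log R_{ij}(s).
$$

For (2.5), put $V=\ell(x)\bigwedge_lY_{il}/x_l$. By (1.1) and homogeneity, $P(V\ge t)=\exp\{-\ell(tx/\ell(x))\}=e^{-t}$ for $t\ge 0$. Now

$$
\log R_{ij}(x)=\log\ell(x)+\log Y_{ij}-\log V.
$$

Both $Y_{ij}$ and $V$ are standard exponential, so their logarithms have equal means and finite fourth moments. This gives (2.5). $\square$

**Proof of Theorem 1.** *Uniform consistency.* By (2.5), (2.6) and the strong law, $\hat\ell_j(x)\to\ell(x)$ almost surely for each $x\ne0$ in the cube. At $x=0$ both functions vanish.

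Let $G_m=\{0,1/m,\dots,1\}^p$, and let $\omega_m$ be the largest value of $|\ell(x)-\ell(y)|$ over $x,y\in[0,1]^p$ with $\max_l|x_l-y_l|\le1/m$. Given $s\in S$, round its coordinates down and up to obtain $s^-,s^+\in G_m$. By monotonicity,

$$
\hat\ell_j(s^-)\le\hat A_j(s)\le\hat\ell_j(s^+).
$$

Both $\ell(s^-)$ and $\ell(s^+)$ are within $\omega_m$ of $A(s)$. Moreover, by (2.3), $\hat A(s)$ lies between the smallest and the largest of the $\hat A_j(s)$. Hence

$$
\sup_{s\in S}|\hat A(s)-A(s)|\le\max_{1\le j\le p}\ \max_{x\in G_m}|\hat\ell_j(x)-\ell(x)|+\omega_m. \tag{A.2}
$$

For fixed $m$, this finite maximum tends to zero almost surely as $n\to\infty$. Since $\ell$ is uniformly continuous on the cube, $\omega_m\to0$ as $m\to\infty$, and (2.7) follows.

*Asymptotic normality.* Fix $s\in S$. By (2.2) and (2.6), $\log\hat A(s)-\log A(s)$ is the average of the iid variables

$$
W_i=\sum_{j=1}^p\lambda_j(s)\{\log R_{ij}(s)-\log A(s)\},\qquad i=1,\dots,n.
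$$

By (2.5), they have mean zero and finite variance. The central limit theorem shows that the left side of (2.8) converges in distribution to $N(0,EW_1^2)$.

*Form of the limit.* It remains to match this law with (2.8) and (2.9). We use the computation behind Hoeffding's covariance formula [7]; compare [4, Remark 2.3]. To justify it, we first show that

$$
\int_0^{1-s_j}\frac{[H_j(z)\{1-H_j(z)\}]^{1/2}}{z(1-z)}\,dz<\infty. \tag{A.3}
$$

We may assume $s_j<1$. By (A.1) and (2.5), $T=\log\{Z_{1j}/(1-Z_{1j})\}$ has a finite fourth moment. Substitute $t=\log\{z/(1-z)\}$, so that $dt=dz/\{z(1-z)\}$. Markov's inequality gives

$$
H_j(z)\{1-H_j(z)\}=P(T\le t)P(T>t)\le P(|T|\ge|t|)\le1\wedge\frac{ET^4}{t^4}.
$$

The square root of the last expression is integrable over the real line, which proves (A.3).

Put $\beta_j(z)=I(Z_{1j}\le z)-H_j(z)$. The families $(\beta_j)$ and $(B_j)$ are centered and have the same covariances:

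$$
E\beta_j(z_1)\beta_k(z_2)=EB_j(z_1)B_k(z_2)=H_{jk}(z_1,z_2)-H_j(z_1)H_k(z_2).
$$

In particular, the numerator in (A.3) is the $L^2$ norm of both $\beta_j(z)$ and $B_j(z)$. By (A.3), the Cauchy–Schwarz inequality and Fubini's theorem, the integrals in

$$
L_\beta=\sum_{j=1}^p\lambda_j(s)\int_0^{1-s_j}\frac{\beta_j(z)}{z(1-z)}\,dz,
\qquad
L_B=\sum_{j=1}^p\lambda_j(s)\int_0^{1-s_j}\frac{B_j(z)}{z(1-z)}\,dz
$$

converge absolutely almost surely, and expectations may be taken under the integral signs. Thus $L_\beta$ and $L_B$ both have mean zero and variance (2.9), and the integrals in (2.9) converge absolutely.

By (2.4), $W_1-L_\beta$ is nonrandom. It has mean zero, so $W_1=L_\beta$ and $EW_1^2=\sigma^2$. Finally, by Fubini's theorem, $L_B$ is orthogonal to every square-integrable variable that is orthogonal to all the $B_j(z)$. It therefore lies in their closed linear span in $L^2$, which consists of centered normal variables. Hence $L_B\sim N(0,\sigma^2)$, and (2.8) follows. $\square$

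## References

[1] P. Capéraà, A.-L. Fougères, C. Genest, A nonparametric estimation procedure for bivariate extreme value copulas, Biometrika 84 (1997) 567–577.

[2] P. Deheuvels, On the limiting behavior of the Pickands estimator for bivariate extreme-value distributions, Statist. Probab. Lett. 12 (1991) 429–439.

[3] C. Genest, J. Segers, Rank-based inference for bivariate extreme-value copulas, Ann. Statist. 37 (2009) 2990–3022.

[4] G. Gudendorf, J. Segers, Nonparametric estimation of an extreme-value copula in arbitrary dimensions, J. Multivariate Anal. 102 (2011) 37–47; arXiv:0910.0845.

[5] G. Gudendorf, J. Segers, Nonparametric estimation of multivariate extreme-value copulas, J. Statist. Plann. Inference 142 (2012) 3073–3085; arXiv:1107.2410.

[6] P. Hall, N. Tajvidi, Distribution and dependence-function estimation for bivariate extreme-value distributions, Bernoulli 6 (2000) 835–844.

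[7] W. Hoeffding, Massstabinvariante Korrelationstheorie, Schriften Math. Inst. Inst. Angew. Math. Univ. Berlin 5 (1940) 181–233.

[8] R.I. Jennrich, Asymptotic properties of non-linear least squares estimators, Ann. Math. Statist. 40 (1969) 633–643.

[9] J. Pickands, Multivariate extreme value distributions, Bull. Internat. Statist. Inst. 49 (1981) 859–878.

[10] G. Pólya, Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem, Math. Z. 8 (1920) 171–181.

[11] J. Segers, Non-parametric inference for bivariate extreme-value copulas, in: M. Ahsanullah, S. Kirmani (Eds.), Topics in Extreme Values, Nova Science, 2007, pp. 181–203; earlier version: CentER Discussion Paper 2004-91, Tilburg University.

[12] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[13] D. Zhang, M.T. Wells, L. Peng, Nonparametric estimation of the dependence function for a multivariate extreme value distribution, J. Multivariate Anal. 99 (2008) 577–588.
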